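\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Rad}{\mathfrak{R}}

\title{Asymptotically Exact Generalization Bounds for\\ Adversarial Counterfactual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the exposure mechanism of a recommender system is uncertain, a model can be judged by its largest propensity-weighted risk over a Wasserstein ball of mechanisms. Xu et al.\ (2020) bound this risk by a cost-regulated empirical loss and a remainder of order $n^{-1/2}$. We show that their bound needs a correction, and that the natural correction can remain vacuous with infinite data. We then prove a bound that is asymptotically exact. It holds simultaneously for all models, radii and multipliers, keeps a dimension-free remainder, and pays nothing for the complexity of the adversary. The loss may be discontinuous, and the model class needs to be covered only on the sample. The proof rests on a stability property of fitted transport potentials. We also prove optimality in two senses. No distribution-free bound has a smaller limit at any distribution with atomless features. For Wasserstein order $p\in[1,2]$ in dimension $d>2p$, the slack of our bound is minimax in the sample size, the radius and the overlap parameter, up to a factor $(\log n)^{p/d}$.
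\end{abstract}

\section{Introduction}

Users respond only to the items they are shown, so the offline risk of a recommendation model must be corrected for exposure. Dividing each loss by the probability of exposure makes this correction, but feedback data do not determine that probability. Xu, Ruan, Korpeoglu, Kumar and Achan \cite{xu2020} let an adversary choose it from a Wasserstein ball. Their main result, Theorem 1, is a generalization bound for the resulting worst-case risk.

That bound follows the analysis of Wasserstein distributionally robust optimization (DRO) \cite{lee,sinha}, where the adversary may move an observation anywhere. An adversary who controls exposure is different in two ways. It can only reweight the data distribution, within the limits imposed by overlap. Also, the risk is strictly convex in the propensity, so rapid oscillations of the propensity raise the risk at almost no transport cost. A DRO bound can therefore be too large for the first reason and too small for the second.

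We replace the cost-regulated loss with a loss built from the exact dual of the adversary's problem. The dual variables are functions that must be learned for every candidate model, and the class of all such functions has a complexity that is exponential in the dimension. We show that a suitably chosen empirical solution is a $1$-Lipschitz function of the observed losses. The learned functions then have no more entropy than the model class. The contributions are the following.
\begin{itemize}
\item We prove a generalization bound for the worst-case propensity-weighted risk with a dimension-free remainder. Its entropy term is never larger than that of \cite{xu2020}, and it covers VC classes, for which theirs is infinite (Theorem \ref{thm:main}).
\item We show that the bound converges, uniformly over the models, to the exact value of the dual problem. Minimizing it is therefore a consistent learning rule (Corollary \ref{cor:rate}).
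\item We prove that no valid bound has a smaller limit, and that the speed of convergence is minimax up to a logarithmic factor (Theorem \ref{thm:lower}).
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

An observation $h=(\mathbf x,\mathbf z,y)$ consists of user features, item features and feedback, and lies in a Polish space $\Xcal$. We observe $n=2m$ independent draws $H_1,\dots,H_n$ from $P$, with empirical distribution $P_n$. A model $f\in\Fcal$ has a Borel loss $\ell_f(h)=\delta(y,f(\mathbf x,\mathbf z))\in[0,M]$. We take $\Fcal$ countable to avoid questions of measurability. Propensities are Borel functions with values in $[\mu,1]$, where $0<\mu<1$, and we write $B=1/\mu$. The reference propensity $q_0$, which is $G(g^*)$ in \cite{xu2020}, is a given function of the features.

The cost $c:\Xcal\times\Xcal\to[0,\infty)$ is continuous, with $c(h,h)=0$. For finite measures $\nu,\nu'$, the transport cost $W_c(\nu,\nu')$ is the infimum of the integral of $c$ over their couplings. It is $+\infty$ if their masses differ. We write $tP$ for the measure with density $t$ with respect to $P$.

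\medskip\noindent\textbf{The worst-case propensity-weighted risk.}

Two balls appear in \cite{xu2020}. Their Theorem 1 constrains the exposure distributions, which their appendix represents as $qP$. Their primal problem, and the duality argument behind the theorem, constrain the weighted distributions $P/q$. We treat both by attaching to each propensity $q$ a density $t=T(q)\in[1,B]$, with $t_0=T(q_0)$:
\begin{center}
\begin{tabular}{llll}
\toprule
Ball & $T(q)$ & $w$ & $k_f$\\
\midrule
(E) exposure distributions & $Bq$ & $1+B-t_0$ & $M-\ell_f$\\
(W) weighted distributions & $1/q$ & $t_0$ & $\ell_f$\\
\bottomrule
\end{tabular}
\end{center}
The last two columns are used in Section \ref{sec:method}. The factor $B$ in (E) only rescales the radius, as does normalizing the common mass to one. All results hold for both balls unless stated otherwise. For $\rho>0$, define
\[
R_\rho(f)=\sup\Big\{\Ebb_P\Big[\frac{\ell_f}{q}\Big]:\ q=q(\mathbf x,\mathbf z),\ \ W_c\big(T(q)P,\,t_0P\big)\le\rho\Big\}.
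\]
A bound on $R_\rho$ applies to every class $\Gcal$ of adversarial models. The supremum over $\Gcal$ equals $R_\rho$ when $\Gcal$ maps onto all propensities, which is how we read the surjectivity assumption in \cite{xu2020}. Let $R^+_\rho(f)$ be the same supremum when $q$ may also depend on $y$, as it does in their final training objective. We have $R_\rho\le R_\rho^+$, with equality when the feedback is a function of the features.

\medskip\noindent\textbf{The cost-regulated bound.}

Let $\Jcal=\int_0^\infty\sqrt{\log\Ncal(\eta)}\,d\eta$, where $\Ncal(\eta)$ is the covering number of $\{\ell_f\}$ in the supremum norm on $\Xcal$. Theorem 1 of \cite{xu2020} states that, for $\gamma\ge0$ and with probability at least $1-\epsilon$,
\begin{equation}\label{eq:source}
R_\rho(f)\le c_1\gamma\rho+\Ebb_{P_n}\big[\Delta_\gamma(f;H)\big]+\frac{24\Jcal+c_2\big(M,\sqrt{\log(2/\epsilon)},\gamma\big)}{\sqrt n}.
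\end{equation}
Here $c_1$ is a constant, $c_2$ is linear, and $\Delta_\gamma(f;h)=\sup_{h'}\{\ell_f(h')/q(h')-\gamma c(h,h')\}$. The propensity in $\Delta_\gamma$ is not specified. If it is the adversary's optimal choice, the right side depends on the unknown $P$. If it is $q_0$, the inequality can fail, as Claim \ref{claim:fail} shows.

For the ball (W), the natural correction is to move the weight outside the supremum. Write $g^\gamma(h')=\sup_h\{g(h)-\gamma c(h,h')\}$. Weak duality for Wasserstein DRO around $P/q_0$ gives
\begin{equation}\label{eq:dro}
R_\rho(f)\le\gamma\rho+\Ebb_P\big[\ell_f^\gamma/q_0\big].
\end{equation}

\begin{claim}\label{claim:fail}
(i) For each ball there is an instance in which \eqref{eq:source}, with $q=q_0$, fails with probability one for all large $n$.
(ii) For the ball (W) and any $\eta>0$, there is an instance in which $R_\rho(f)\le\eta$, while the right side of \eqref{eq:dro} is at least $M$, for all $\rho$ and $\gamma$.
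\end{claim}

The proof is in Appendix \ref{app:fail}. Part (ii) concerns the population, so sharper statistical analyses of the DRO risk cannot remove the gap.

\section{Method}
\label{sec:method}

Call a pair of Borel functions $u,v:\Xcal\to[0,M]$ \emph{$\gamma$-admissible} if $u(h)-v(h')\le\gamma c(h,h')$ for all $h,h'$. Let $\sigma(z)=\max\{z,Bz\}$. We define the \emph{dual loss} and its optimal value by
\begin{align}
\Lambda(f,u,v)&=w\,\ell_f+\sigma(k_f-u)+t_0\,(v-k_f),\label{eq:Lambda}\\
V_\rho(f)&=\inf\big\{\gamma\rho+\Ebb_P\Lambda(f,u,v):\ \gamma>0,\ (u,v)\text{ is $\gamma$-admissible}\big\}.\label{eq:V}
\end{align}

\begin{claim}\label{claim:dual}
We always have $R_\rho(f)\le R^+_\rho(f)\le V_\rho(f)\le BM$. Suppose that $\Xcal$ is compact and, for the ball (E), that $P$ is atomless. Then $R_\rho^+(f)=V_\rho(f)$, and this value is approached by propensities with $W_c(T(q)P,t_0P)<\rho$.
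\end{claim}

The proof is in Appendix \ref{app:dual}. For (W), the \emph{envelope pair} $(k_f,k_f^\gamma)$ gives exactly \eqref{eq:dro}. So the DRO bound is one feasible point of \eqref{eq:V}. The best pair depends on $P$, and we estimate it as follows.

Given points $h_1,\dots,h_m$, a vector $k\in[0,M]^m$ and $\gamma>0$, consider the linear program
\begin{equation}\label{eq:lp}
\underset{a,b\in[0,\infty)^m}{\text{minimize}}\ \ \sum_{i=1}^m\big[\sigma(k_i-a_i)+t_0(h_i)\,b_i\big]
\quad\text{subject to}\quad a_i-b_j\le\gamma c(h_i,h_j)\ \ \text{for all }i,j.
\end{equation}
Among its solutions, select the one with the smallest sum of coordinates. Extend it to $\Xcal$ by
\begin{equation}\label{eq:ext}
\hat u_{k,\gamma}(h)=\min\Big\{\max_jb_j,\ \min_j\big[b_j+\gamma c(h,h_j)\big]\Big\},\qquad
\hat v_{k,\gamma}=(\hat u_{k,\gamma})^\gamma .
\end{equation}

\begin{claim}\label{claim:stable}
The fitted pair is well defined and $\gamma$-admissible. If $k_i=k_f(h_i)$, it minimizes $\sum_i\Lambda(f,u,v)(h_i)$ over all $\gamma$-admissible pairs. For all $k,k'\in[0,M]^m$ and $\gamma,\gamma'>0$,
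\begin{equation}\label{eq:stable}
\max\big\{\|\hat u_{k,\gamma}-\hat u_{k',\gamma'}\|_\infty,\ \|\hat v_{k,\gamma}-\hat v_{k',\gamma'}\|_\infty\big\}\le\max_i|k_i-k_i'|+M\,|\log(\gamma/\gamma')|.
\end{equation}
\end{claim}

The proof is in Appendix \ref{app:stable}. The left side of \eqref{eq:stable} is a norm on all of $\Xcal$, while the right side involves only the losses at the sample points. The constants do not depend on $m$, $\mu$ or the cost.

Split the sample into two halves. For each $f$ and $\gamma$, fit the pair on one half with $k_i=k_f(h_i)$, and average $\Lambda(f,\hat u,\hat v)$ over the other half. Exchange the halves, and let $\hat L_\gamma(f)$ be the mean of the two results. This quantity replaces $\Ebb_{P_n}[\Delta_\gamma]$.

\subsection{Theoretical property}

Let $\Ncal_n(\eta)$ be the largest $\eta$-covering number of $\{(\ell_f(h_i))_{i\le n}:f\in\Fcal\}$ in the maximum norm, over all choices of $n$ points. Define
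\[
\Jcal_n=\inf_{0\le\alpha\le M}\Big\{\alpha\sqrt n+\int_\alpha^M\sqrt{\log\Ncal_n(\eta)}\,d\eta\Big\}\ \le\ \Jcal
\]
and, for $\epsilon\in(0,1)$,
\[
r_n(\gamma)=\frac{170(\Jcal_n+M)+2M\sqrt{\log\big(5\,(2+|\log(\gamma/M)|)^2/\epsilon\big)}}{\mu\sqrt n}.
\]
Our bound is
\[
U_n(f,\rho)=\min\Big\{BM,\ \inf_{\gamma>0}\big[\gamma\rho+\hat L_\gamma(f)+r_n(\gamma)\big]\Big\}.
\]
To describe its slack, let $\Wcal_\Gamma$ be the class of all $[0,M]$-valued functions of the form
\[
h\mapsto\inf_\iota\{\beta_\iota+\gamma_\iota c(h,h_\iota)\}\qquad\text{or}\qquad h\mapsto\sup_\iota\{\beta_\iota-\gamma_\iota c(h_\iota,h)\},
\]
where the index set is arbitrary, $h_\iota\in\Xcal$, $\beta_\iota\in[0,M]$ and $\gamma_\iota\in[0,\Gamma]$. We write $\Rad_m(\mathcal A)=\Ebb\sup_{g\in\mathcal A}\frac1m\sum_{i\le m}\varsigma_ig(H_i)$ for the Rademacher complexity, where the $\varsigma_i$ are independent uniform signs.

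\begin{theorem}\label{thm:main}
Let $P$ be any distribution on $\Xcal$.
\begin{enumerate}
\item[(a)] With probability at least $1-\epsilon$, simultaneously for all $f\in\Fcal$, $\rho>0$ and $\gamma>0$,
\[
R_\rho(f)\le V_\rho(f)\le\gamma\rho+\hat L_\gamma(f)+r_n(\gamma).
\]
In particular, $R_\rho(f)\le V_\rho(f)\le U_n(f,\rho)$.
\item[(b)] Let $\Xcal$ be compact and fix $\rho>0$. Put $\Gamma=BM/\rho$, and let $\bar r_n$ be the maximum of $r_n$ on $[\Gamma/\sqrt n,\Gamma]$. With probability at least $1-\epsilon$, for all $f\in\Fcal$,
\[
U_n(f,\rho)\le V_\rho(f)+\xi_n,\qquad \xi_n=C\big(\bar r_n+B\,\Rad_m(\Wcal_\Gamma)\big),
\]
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. Part (a) has the form of \eqref{eq:source}, and its remainder involves neither the geometry of $\Xcal$ nor the class $\Gcal$. The remainder grows like $\sqrt{\log\log\gamma}$ for large $\gamma$, and $\gamma$ may be chosen after seeing the data.

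Passing from $\Jcal$ to $\Jcal_n$ matters for metrics such as the hit rate. An infinite class of $\{0,1\}$-valued losses with VC dimension $d_{\rm vc}\le n$ has $\Jcal=\infty$, while $\Jcal_n\le\sqrt{d_{\rm vc}\log(en/d_{\rm vc})}$ by Sauer's lemma. In general, $\Jcal_n=o(\sqrt n)$ whenever $\log\Ncal_n(\eta)=o(n)$ for every $\eta>0$. This is the condition that characterizes distribution-free uniform convergence of the ordinary, unweighted risk \cite{dgz}.

Part (b) has no counterpart in \cite{xu2020}. Its consequences are proved in Appendix \ref{app:rate}.

\begin{corollary}\label{cor:rate}
In the setting of Theorem \ref{thm:main}(b), let $\hat f$ minimize $U_n(\cdot,\rho)$ up to an error $\eta\ge0$. With probability at least $1-2\epsilon$,
\[
0\le U_n(f,\rho)-V_\rho(f)\le\min\{BM,\xi_n\}\ \text{ for all }f,\qquad
V_\rho(\hat f)\le\inf_{f\in\Fcal}V_\rho(f)+\xi_n+\eta .
\]
If $\Jcal_n=o(\sqrt n)$, then $\xi_n\to0$. If $c(h,h')=\|\varphi(h)-\varphi(h')\|_2^p$ for a continuous embedding $\varphi:\Xcal\to[0,1]^d$ and some $p\in[1,2]$, then
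\[
\xi_n\le C_{d,p}\Big(\bar r_n+\frac{M\kappa_n}{\mu^2\rho}\Big),\qquad
\kappa_n=\begin{cases}n^{-1/2},&d<2p,\\ n^{-1/2}\log n,&d=2p,\\ n^{-p/d},&d>2p.\end{cases}
\]
\end{corollary}

\subsection{Practical implementations}

For given $f$ and $\gamma$, each half of the sample requires the program \eqref{eq:lp} and a second linear program to break ties. If $c$ is a metric, then $\hat u$ is $\gamma$-Lipschitz and $\hat v=\hat u$, so no optimization over $\Xcal$ is needed. Restricting $\gamma$ to a finite grid preserves validity.

In high dimension and at moderate $n$, the envelope pair may give a smaller value than the fitted pair. The envelope pair also satisfies \eqref{eq:stable}, with the supremum norm over $\Xcal$ on the right side (Appendix \ref{app:stable}). The proof of Theorem \ref{thm:main}(a) therefore applies to it, with $\Jcal$ in place of $\Jcal_n$. The smaller of the two bounds is valid with probability $1-2\epsilon$. It keeps the guarantee in part (b), and for (W) it never exceeds this empirical version of \eqref{eq:dro}.

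\subsection{Minimax optimality and robust evaluation}

Two questions remain. When the feedback is noisy, $V_\rho$ can exceed $R_\rho$, so one may hope for a bound with a smaller limit. One may also hope for a slack of order $n^{-1/2}$ in every dimension. The next theorem rules out both. Fix $f$ and $\rho$, and call a statistic $\hat U(H_1,\dots,H_n)$ \emph{valid at level $\epsilon$} if $\Pr_P(R_\rho(f)\le\hat U)\ge1-\epsilon$ for every $P$. The statistic may use full knowledge of $\ell_f$, $q_0$ and $c$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $\Xcal$ be compact and let $\hat U$ be valid at level $\epsilon$. Then, for every $P$ whose feature marginal is atomless,
\[
\Pr\nolimits_P\big(\hat U\ge V_\rho(f)\big)\ge1-\epsilon .
\]
\item[(b)] There are absolute constants $c_*>0$ and $n_0$ with the following property. Let $d\ge1$, $p\in[1,2]$, $\mu\le1/2$, $0<\rho\le1/(256\mu)$ and $n\ge n_0$. There are a compact $\Xcal$, an embedding cost as in Corollary \ref{cor:rate}, a constant $q_0$ and a loss $\ell_f$ such that every $\hat U$ valid at level $1/8$ satisfies
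\[
\Pr\nolimits_P\bigg(\hat U-V_\rho(f)\ge c_*\frac M\mu\min\Big\{1,\frac{(n\log n)^{-p/d}}{\mu\rho}\Big\}\bigg)\ge\frac18
\]
for some $P$ at which $R_\rho(f)=V_\rho(f)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. By part (a) and Corollary \ref{cor:rate}, $V_\rho(f)$ is the smallest limit that a distribution-free version of \eqref{eq:source} can have at such a $P$, and $U_n$ attains it. For part (b), take a single model, a fixed $\epsilon$ and $d>2p$. In the stated range of $\rho$, the transport term in Corollary \ref{cor:rate} dominates $\bar r_n$, so the slack of $U_n$ is at most a constant times
\[
\frac M\mu\min\Big\{1,\frac{n^{-p/d}}{\mu\rho}\Big\}.
\]
This matches the lower bound in $M$, $\mu$, $\rho$ and $n$, up to the factor $(\log n)^{p/d}$.

\section{Relation to other work}

Bounds of the form \eqref{eq:source} originate with Lee and Raginsky \cite{lee} and Sinha et al.\ \cite{sinha}. Later work gives dimension-free radii and exact generalization guarantees for Wasserstein DRO \cite{gao,azizian,le}. These results concern the full Wasserstein ball, whose worst-case risk can be far from $R_\rho$ by Claim \ref{claim:fail}. Xu, Ye and Ruan \cite{xu2022} study transport-constrained weights for recommendation. They minimize over the weights, and their consistency bound requires a Lipschitz loss and a covering number of the weight class. Box constraints on propensities are standard in sensitivity analysis \cite{kallus,dorn}. The closest formulation we know is that of Edmonds et al.\ \cite{edmonds}, who constrain sample weights by a Wasserstein distance and dualize the finite problem into a conic program. Claim \ref{claim:dual} is likewise an application of Kantorovich duality, with an additional convexification step for the ball (E).

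Fitting dual variables on one fold and evaluating them on another is the method of Ji, Lei and Spector \cite{ji} for partially identified causal effects. As in their work, weak duality gives validity and strong duality gives tightness. The new step here is to obtain uniformity over an infinite model class from \eqref{eq:stable}. Its proof uses Topkis's lattice argument \cite{topkis} and the observation of Crandall and Tartar \cite{ct} that monotone maps commuting with constants are nonexpansive.

The resampling in Theorem \ref{thm:lower}(a) is a known device in distribution-free inference \cite{barber}. Under smoothness assumptions, shifts of the features alone can be treated less conservatively than joint shifts \cite{duchi}. The entropy calculation in Corollary \ref{cor:rate} follows work on empirical transport costs \cite{hsm,manole}. The reduction from $L_1$ distance estimation follows Niles-Weed and Rigollet \cite{nwr}, and similar logarithmic gaps occur there and in \cite{kato}.

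\section{Conclusion}

The worst-case propensity-weighted risk admits a generalization bound that has a dimension-free remainder and converges to the smallest value that data can certify. The dimension affects only the slack of the bound, and that effect is unavoidable.

\noindent\textbf{Scope and limitation.} We do not close the factor $(\log n)^{p/d}$, and we have not optimized constants or run experiments. We assume a nonnegative loss, whereas \cite{xu2020} bounds only its absolute value. The bound needs $q_0$ at the sample points. It is valid for every adversary class, but the exactness and optimality statements concern the unrestricted one.

\section*{Broader Impact}
Tighter offline guarantees may reduce the need to test poor models on users. They are meaningful only if the chosen ball contains the true exposure mechanism, which feedback data alone cannot confirm.

\clearpage
\appendix
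\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesection}{A.\arabic{section}}
\noindent{\LARGE\textbf{Appendix}}
\medskip

The proofs use the following known results.
\begin{enumerate}
\item[(T1)] \emph{Symmetrization and McDiarmid's inequality.} Suppose that the functions in $\mathcal A$ take values in an interval of length $K$. With probability at least $1-\zeta$,
\[
\sup_{g\in\mathcal A}(\Ebb_P-\Ebb_{P_m})g\le2\Rad_m(\mathcal A)+K\sqrt{\log(1/\zeta)/(2m)}.
\]
The same bound holds for $\Ebb_{P_m}-\Ebb_P$.
\item[(T2)] \emph{Dudley's bound} (see \cite{sst}). Suppose that $|g|\le K$ for all $g\in\mathcal A$, and that on every $m$ points $\mathcal A$ has an $\eta$-cover of size $N(\eta)$ in the maximum norm. Then $\Rad_m(\mathcal A)\le4\alpha+12m^{-1/2}\int_\alpha^K\sqrt{\log N(\eta)}\,d\eta$ for all $\alpha\in[0,K]$.
\item[(T3)] \emph{Duality and stability} \cite[Theorems 5.10 and 5.20]{villani}. For compact $\Xcal$, the cost $W_c(\nu,\nu')$ is the supremum of $\int u\,d\nu-\int v\,d\nu'$ over continuous $u,v$ with $u(h)-v(h')\le c(h,h')$. It is continuous under weak convergence of pairs of measures with equal positive mass. When the masses differ, constant functions $u=v$ show that the supremum is $+\infty$.
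\item[(T4)] \emph{Bronshtein's theorem} \cite{bronshtein}. The concave functions on $[0,1]^d$ that are bounded by $K$ and $K$-Lipschitz have log covering number at most $C_{d,K}\,\eta^{-d/2}$ at scale $\eta$ in the supremum norm.
\item[(T5)] \emph{Estimation of the $L_1$ distance} \cite[Theorem 3]{jhw}. There is an absolute constant $b_*>0$ such that the following holds for all large $n'$ and $N=\lceil n'\log n'\rceil$. For some known distribution $\pi'$ on $N$ points, every estimator of $\|\pi-\pi'\|_1$ from $\mathrm{Poisson}(n')$ draws of $\pi$ has worst-case mean squared error at least $b_*$.
\end{enumerate}

We also record three properties of the dual loss. Put $D=\sigma(k-u)+t_0(v-k)$ with $k=k_f$. An admissible pair has $u\le v$, since $c(h,h)=0$. Hence
\begin{equation}\label{eq:D}
D=(B-t_0)(k-u)_++(t_0-1)(u-k)_++t_0(v-u)\in[0,BM],
\end{equation}
and $0\le\Lambda\le2BM$. The upper bound in \eqref{eq:D} is immediate if $u\le k$, and otherwise follows from $D\le t_0(v-k)$.

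Next, substituting $w$ and $k_f$ gives
\begin{equation}\label{eq:explicit}
\Lambda=\begin{cases}\sigma(\ell_f-u)+t_0v&\text{for (W)},\\ (1+B)\ell_f+\sigma(M-\ell_f-u)+t_0(v-M)&\text{for (E)}.\end{cases}
\end{equation}
The slopes of $\sigma$ are $1$ and $B$, so $\Lambda$ is $B$-Lipschitz in each of $\ell_f$, $u$ and $v$. It is decreasing in $u$ and increasing in $v$.

Finally, for $k\in[0,M]$ and real numbers $u\le v$, \emph{clipping $u$ and $v$ to $[0,M]$ does not increase $D$}. Clipping at $M$ raises $\sigma(k-u)$ by $(u-M)_+$ and lowers $t_0v$ by $t_0(v-M)_+\ge(u-M)_+$. Clipping at $0$ lowers $\sigma(k-u)$ by $B(-u)_+$ and raises $t_0v$ by $t_0(-v)_+\le B(-u)_+$. Clipping is monotone and $1$-Lipschitz, so it also preserves the constraints $u(h)-v(h')\le\gamma c(h,h')$.

\section{Proof for Claim \ref{claim:fail}}
\label{app:fail}
\begin{proof}
(i) Take a single model and $\gamma=0$, so that the right side of \eqref{eq:source} is $\sup(\ell_f/q_0)+O(n^{-1/2})$.

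For (E), let the feature be uniform on $[0,1]$, with $c(h,h')=|h-h'|$, $\ell_f\equiv1$ and $q_0\equiv(1+\mu)/2$. Let $q$ alternate between $\mu$ and $1$ on $2N$ intervals of equal length. The measures $qP$ and $q_0P$ give the same mass to each of the $N$ consecutive pairs of intervals. So $q$ lies in any given ball once $N$ is large. Its risk is $(1+\mu)/(2\mu)$, which exceeds $\sup(\ell_f/q_0)=2/(1+\mu)$.

For (W), let $P$ be uniform on two points at unit cost from each other. Take $\mu\le1/2$, $\rho=1/2$ and $\ell_f=q_0=(1/2,1)$. The propensity $(1,1/2)$ is feasible and has risk $5/4$, while $\sup(\ell_f/q_0)=1$.

(ii) Use the uniform distribution on $[0,1]$ and $\ell_f=M\mathbf 1_A$, where $A$ is open and dense with measure at most $\eta/(BM)$. Then $R_\rho(f)\le B\,\Ebb_P\ell_f\le\eta$. Since $A$ is dense, $\ell_f^\gamma\equiv M$ for every $\gamma$.
\end{proof}

\section{Proof for Claim \ref{claim:dual}}
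\label{app:dual}
\begin{proof}
We drop the subscript $f$. Let $t=T(q)$ satisfy $W_c(tP,t_0P)\le\rho$, so that $\Ebb_Pt=\Ebb_Pt_0$. Then
\begin{equation}\label{eq:chord}
\Ebb_P[\ell/q]\le\Ebb_P[w\ell]+\Ebb_P[(t-t_0)k].
\end{equation}
For (W) this is an identity. For (E) it follows from $1/q=B/t\le1+B-t$ and the equality of the masses, and it is an identity if $t$ takes only the values $1$ and $B$.

For a $\gamma$-admissible pair, integrating the constraint against couplings gives $\Ebb_P[tu-t_0v]\le\gamma\rho$. Since $tz\le\sigma(z)$ for all $z$,
\[
\Ebb_P[(t-t_0)k]=\Ebb_P[t(k-u)]+\Ebb_P[tu-t_0v]+\Ebb_P[t_0(v-k)]\le\gamma\rho+\Ebb_PD.
\]
This proves $R_\rho^+\le V_\rho$. The pair $u=v=0$ for (W), or $u=v=M$ for (E), is admissible for every $\gamma$ and gives $\Lambda=B\ell$. Hence $V_\rho\le BM$.

Now let $\Xcal$ be compact. The set $\mathcal T=\{t\in L^2(P):1\le t\le B\}$ is convex and weakly compact. Let $\mathcal C$ be the convex set of triples $(\gamma,u,v)$ with $\gamma>0$ and with continuous real functions $u,v$ satisfying $u(h)-v(h')\le\gamma c(h,h')$. The function
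\[
L(t;\gamma,u,v)=\gamma\rho+\Ebb_P[t(k-u)+t_0(v-k)]
\]
is affine and continuous in each of its two arguments. By (T3), its infimum over $\mathcal C$ is $\Ebb_P[(t-t_0)k]$ if $W_c(tP,t_0P)\le\rho$, and $-\infty$ otherwise. Its supremum over $\mathcal T$ is $\gamma\rho+\Ebb_PD$, which is at least $V_\rho-\Ebb_P[w\ell]$ by clipping. Sion's minimax theorem and the preceding paragraph give
\begin{equation}\label{eq:primal}
V_\rho=\Ebb_P[w\ell]+\sup\big\{\Ebb_P[(t-t_0)k]:\ t\in\mathcal T,\ W_c(tP,t_0P)\le\rho\big\}.
\end{equation}

Take a nearly optimal $t$ and put $t_\lambda=(1-\lambda)t+\lambda t_0$. Mixing couplings gives $W_c(t_\lambda P,t_0P)\le(1-\lambda)\rho$, and $t_\lambda$ is still nearly optimal for small $\lambda>0$. This finishes the proof for (W).

For (E), partition $\Xcal$ into finitely many Borel cells of diameter at most $s$. The vector measure $(P,kP)$ is atomless. By Lyapunov's convexity theorem, there is a function $t'$ with values in $\{1,B\}$ such that $\int t'\,dP=\int t_\lambda\,dP$ and $\int t'k\,dP=\int t_\lambda k\,dP$ on each cell. As $s\to0$, the measure $t'P$ converges weakly to $t_\lambda P$. By (T3), $W_c(t'P,t_0P)<\rho$ for small $s$. The function $t'$ has the same objective value in \eqref{eq:primal} as $t_\lambda$, and it gives equality in \eqref{eq:chord}.
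\end{proof}

\section{Proof for Claim \ref{claim:stable}}
\label{app:stable}
\begin{proof}
Write $x=(a,b)$, and let $\Phi_k(x)$ be the objective of \eqref{eq:lp}. Inequalities, minima $\wedge$ and maxima $\vee$ of vectors are coordinatewise. Fix $\gamma$, and suppose that $k\le k'+s$ for a scalar $s\ge0$. If $x$ and $x'$ are feasible, then so are $x\wedge(x'+s)$ and $(x-s)\vee x'$. Indeed, both are nonnegative, and the difference constraints are preserved by translations, minima and maxima. We claim that
\begin{equation}\label{eq:exchange}
\Phi_k\big(x\wedge(x'+s)\big)+\Phi_{k'}\big((x-s)\vee x'\big)\le\Phi_k(x)+\Phi_{k'}(x').
\end{equation}
The terms that are linear in $b$ have the same sum on both sides. So do the $\sigma$-terms with $a_i\le a_i'+s$. If $a_i>a_i'+s$, we need
\[
\sigma(k_i-a_i'-s)+\sigma(k_i'-a_i+s)\le\sigma(k_i-a_i)+\sigma(k_i'-a_i').
\]
The arguments have the same sum on both sides, and $k_i-a_i\le k_i-a_i'-s\le k_i'-a_i'$. The inequality therefore follows from the convexity of $\sigma$.

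\emph{The selected solution.} By clipping, the minimum in \eqref{eq:lp} is attained in $[0,M]^{2m}$. The minimizers form a closed subset of the nonnegative orthant, so one of them has the smallest coordinate sum. By \eqref{eq:exchange} with $k'=k$ and $s=0$, the set of minimizers is closed under $\wedge$. The selected solution $x(k,\gamma)$ thus lies below every minimizer. In particular, it is unique and belongs to $[0,M]^{2m}$.

\emph{Admissibility and optimality.} Formula \eqref{eq:ext} gives $0\le\hat u\le\hat v\le M$, and the pair is admissible by the definition of $\hat v$. The constraints of \eqref{eq:lp}, which include $a_i\le b_i$, give $\hat u(h_i)\ge a_i$. Since $\hat u(h)\le b_j+\gamma c(h,h_j)$ for all $h$, we also have $\hat v(h_j)\le b_j$. So the values of $(\hat u,\hat v)$ on the sample have objective at most $\Phi_k(a,b)$. Every admissible pair restricts to a feasible point, which proves optimality.

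\emph{Stability in $k$.} Apply \eqref{eq:exchange} to $x=x(k,\gamma)$ and $x'=x(k',\gamma)$. The second term on the left is at least $\Phi_{k'}(x')$, so $x\wedge(x'+s)$ minimizes $\Phi_k$. Since $x$ is the least minimizer, $x\le x'+s$. The extension \eqref{eq:ext} is monotone in $b$ and commutes with adding a constant. Thus, for $g=\hat u$ and for $g=\hat v$,
\begin{equation}\label{eq:mono}
k\le k'+s,\quad s\ge0\qquad\Longrightarrow\qquad g_{k,\gamma}\le g_{k',\gamma}+s .
\end{equation}
Exchanging $k$ and $k'$ proves \eqref{eq:stable} when $\gamma=\gamma'$.

\emph{Stability in $\gamma$.} The construction is homogeneous: $g_{\lambda k,\lambda\gamma}=\lambda g_{k,\gamma}$ for $\lambda\in(0,1]$. Since $\lambda k\le k\le\lambda k+(1-\lambda)M$, applying \eqref{eq:mono} with the multiplier $\lambda\gamma$ gives
\[
\lambda g_{k,\gamma}\le g_{k,\lambda\gamma}\le\lambda g_{k,\gamma}+(1-\lambda)M .
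\]
The function $g_{k,\gamma}$ lies between the same two bounds. Hence $\|g_{k,\lambda\gamma}-g_{k,\gamma}\|_\infty\le(1-\lambda)M\le M|\log\lambda|$, and the triangle inequality gives \eqref{eq:stable}.
\end{proof}

Only homogeneity and \eqref{eq:mono} were needed to deduce \eqref{eq:stable}. Both also hold for the envelope pair $(k,k^\gamma)$ of a function $k:\Xcal\to[0,M]$.

\section{Proof for Theorem \ref{thm:main}}
\label{app:main}
\begin{proof}
Let $\Ebb'$ and $\Ebb''$ denote the averages over the two halves. Let $\Lambda_{f,\gamma}$ be the dual loss of the pair fitted on the first half.

(a) Condition on the first half. For $j\in\mathbb Z$, define
\[
\mathcal A_j=\{\Lambda_{f,\gamma}:\ f\in\Fcal,\ |\log(\gamma/M)-j|\le1/2\}.
\]
Fix $\eta\in(0,M]$ and any $m$ evaluation points. Take an $\eta$-cover of the loss vectors on the $n$ fitting and evaluation points together. It has at most $\Ncal_n(\eta)$ centers, which we may take in $[0,M]^n$. Cover the range of $\log\gamma$ at radius $\eta/M$ with $\lceil M/(2\eta)\rceil\le M/\eta$ points.

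Replace the loss vector and $\gamma$ by their nearest centers. By Claim \ref{claim:stable}, each fitted function changes by at most $2\eta$. By \eqref{eq:explicit}, the dual loss changes by at most $5B\eta$ at each evaluation point. So $\mathcal A_j$ has a $5B\eta$-cover of size $\Ncal_n(\eta)M/\eta$ on these points. We apply (T2) with $K=5BM$ and use $\int_0^M\sqrt{\log(M/\eta)}\,d\eta\le M$ to get
\[
\Rad_m(\mathcal A_j)\le\inf_{0\le\alpha\le M}\Big\{20B\alpha+\frac{60B}{\sqrt m}\Big(\int_\alpha^M\sqrt{\log\Ncal_n(\eta)}\,d\eta+M\Big)\Big\}\le\frac{85B(\Jcal_n+M)}{\sqrt n}.
\]
Now apply (T1) to the second half, with $K=2BM$ and $\zeta_j=\epsilon/(5(1+|j|)^2)$. On $\mathcal A_j$ we have $1+|j|\le2+|\log(\gamma/M)|$. Also, $\sum_j\zeta_j=(\pi^2/3-1)\epsilon/5<\epsilon/2$. So with probability at least $1-\epsilon/2$,
\[
\Ebb_P\Lambda_{f,\gamma}\le\Ebb''\Lambda_{f,\gamma}+r_n(\gamma)\qquad\text{for all }f\in\Fcal,\ \gamma>0 .
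\]
The fitted pair is admissible, so $V_\rho(f)\le\gamma\rho+\Ebb_P\Lambda_{f,\gamma}$ for every $\rho$. Exchange the halves, average the two inequalities, and apply Claim \ref{claim:dual}.

(b) We first restrict the infimum in \eqref{eq:V}. By \eqref{eq:D}, a constant pair with $\gamma\to0$ gives a value of at most $\Ebb_P[w\ell_f]+BM$, while any $\gamma>\Gamma$ gives more than this. So we may assume $\gamma\le\Gamma$. Raising $\gamma$ to $\max\{\gamma,\Gamma/\sqrt n\}$ preserves admissibility and costs at most $BM/\sqrt n$. Next, replace $(u,v)$ by
\[
\tilde u(h)=\min\Big\{M,\ \inf_{h'}\big[v(h')+\gamma c(h,h')\big]\Big\},\qquad \tilde v=\tilde u^\gamma .
\]
This pair is admissible, and both functions belong to $\Wcal_\Gamma$. We have $\tilde u\ge u$ and $\tilde v\le v$, so the dual loss does not increase. Hence restricting \eqref{eq:V} to $\gamma\in[\Gamma/\sqrt n,\Gamma]$ and $u,v\in\Wcal_\Gamma$ raises its value by at most $BM/\sqrt n$.

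Let $Z$ be the supremum of $|(\Ebb'-\Ebb_P)\Lambda(f,u,v)|$ and $|(\Ebb''-\Ebb_P)\Lambda(f,u,v)|$ over $f\in\Fcal$ and $u,v\in\Wcal_\Gamma$. These functions are bounded by $3BM$ in absolute value. By \eqref{eq:explicit} and the contraction inequality, their Rademacher complexity is at most $3B\,\Rad_m(\{\ell_f\})+2B\,\Rad_m(\Wcal_\Gamma)$. By (T2), $\Rad_m(\{\ell_f\})\le17\Jcal_n/\sqrt n$. Four applications of (T1) with $\zeta=\epsilon/4$ give, with probability at least $1-\epsilon$,
\[
Z\le C'\big(\bar r_n+B\,\Rad_m(\Wcal_\Gamma)\big)
\]
for an absolute constant $C'$.

For $\gamma\le\Gamma$, the fitted functions belong to $\Wcal_\Gamma$. For every $\gamma$-admissible pair $u,v\in\Wcal_\Gamma$, the optimality in Claim \ref{claim:stable} therefore gives
\[
\Ebb''\Lambda_{f,\gamma}\le\Ebb'\Lambda_{f,\gamma}+2Z\le\Ebb'\Lambda(f,u,v)+2Z\le\Ebb_P\Lambda(f,u,v)+3Z .
\]
The same holds with the halves exchanged. Taking the restricted infimum, we obtain
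\[
U_n(f,\rho)\le V_\rho(f)+BM/\sqrt n+3Z+\bar r_n .
\]
Since $BM/\sqrt n\le\bar r_n$, the result follows.
\end{proof}

\section{Proof for Corollary \ref{cor:rate}}
\label{app:rate}
\begin{proof}
The two-sided bound follows from Theorem \ref{thm:main}, together with $V_\rho\ge0$ and $U_n\le BM$. On the same event, for every $f$,
\[
V_\rho(\hat f)\le U_n(\hat f,\rho)\le U_n(f,\rho)+\eta\le V_\rho(f)+\xi_n+\eta .
\]
Since $c$ is uniformly continuous, $\Wcal_\Gamma$ is bounded and equicontinuous. It is therefore totally bounded in the supremum norm, and $\Rad_m(\Wcal_\Gamma)\to0$ by (T2). If $\Jcal_n=o(\sqrt n)$, then $\bar r_n\to0$ as well.

For an embedding cost, fix $h_0\in\Xcal$. Every $g\in\Wcal_\Gamma$ can be written as $g(h_0)\pm\Gamma\,\psi\circ\varphi$, where
\[
\psi(x)=\inf_\iota\{\beta'_\iota+\lambda_\iota\|x-x_\iota\|^p\},\qquad \lambda_\iota\in[0,1],\quad x_\iota\in[0,1]^d,\quad \psi(\varphi(h_0))=0 .
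\]
For $s\in(0,1]$, define $\psi_s$ by replacing $\|x-x_\iota\|^p$ with $(\|x-x_\iota\|^2+s^2)^{p/2}$. Since $p\le2$, we have $0\le\psi_s-\psi\le s^p$. Each replaced term has Hessian at most $2s^{p-2}I$, and its gradient on the cube is bounded in terms of $d$. Hence $s^{2-p}\psi_s-\|x\|^2$ is concave, and it is bounded and Lipschitz with constants that depend only on $d$.

Apply (T4) at scale $s^2$ and multiply by $s^{p-2}$. This gives a $2s^p$-cover of the functions $\psi$ with log cardinality at most $C_ds^{-d}$. Their entropy at scale $\eta$ is thus at most $C_{d,p}\eta^{-d/p}$. Now use (T2), with $\alpha=0$, $n^{-1/2}$ or $n^{-p/d}$ in the three cases. The constants $g(h_0)\in[0,M]$ contribute at most $M/\sqrt m$, so
\[
\Rad_m(\Wcal_\Gamma)\le M/\sqrt m+C_{d,p}\,\Gamma\kappa_n .
\]
Substituting $\Gamma=BM/\rho$ completes the proof.
\end{proof}

\section{Proof for Theorem \ref{thm:lower}}
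\label{app:lower}
\begin{proof}
(a) Write $V$ for the value of $V_\rho(f)$ under $P$, and fix $\eta>0$. The distribution $P$ is atomless. By Claim \ref{claim:dual}, there is a Borel $t=T(q)$, possibly depending on $y$, with $W_c(tP,t_0P)<\rho$ and $\Ebb_P[\ell_f/q]>V-\eta$.

Let $P_N$ be the empirical distribution of $N$ independent draws from $P$. On its support, we adjust $t$ to have the same mean as $t_0$. If $\Ebb_{P_N}t>\Ebb_{P_N}t_0$, subtract the appropriate fraction of $(t-t_0)_+$. If $\Ebb_{P_N}t<\Ebb_{P_N}t_0$, add the appropriate fraction of $(t_0-t)_+$. The result $t_N$ has values in $[1,B]$ and satisfies
\[
\Ebb_{P_N}t_N=\Ebb_{P_N}t_0,\qquad \Ebb_{P_N}|t_N-t|=|\Ebb_{P_N}(t-t_0)|\to0\quad\text{almost surely}.
\]
By the law of large numbers, $t_NP_N\to tP$ and $t_0P_N\to t_0P$ weakly, almost surely. By (T3), $q_N=T^{-1}(t_N)$ is eventually feasible under $P_N$. Its risk tends to $\Ebb_P[\ell_f/q]$, because $1/q$ is a Lipschitz function of $t\in[1,B]$. The $N$ feature vectors are almost surely distinct, so $q_N$ is a function of the features alone. Thus the value of $R_\rho(f)$ under $P_N$ exceeds $V-\eta$ with probability tending to one.

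Now draw $n$ observations independently from $P_N$. Validity under each realization of $P_N$ gives $\Pr(\hat U>V-\eta)\ge1-\epsilon-o(1)$. With probability at least $1-n^2/N$, no index is drawn twice, and conditionally on this event the resample has law $P^n$. Letting $N\to\infty$ gives $\Pr_P(\hat U>V-\eta)\ge1-\epsilon$. Finally, let $\eta\downarrow0$.

\medskip
(b) \emph{The instance.} Let $K_0$ be an absolute constant chosen below. Put $n'=2K_0n$, $N=\lceil n'\log n'\rceil$ and $K=\lceil N^{1/d}\rceil$. Set
\[
\beta=\frac{B-1}2,\quad t_0\equiv1+\beta,\quad s=\Big(\frac{4\rho}{\beta}\Big)^{1/p},\quad r=\min\Big\{\frac1{6K},\frac s2\Big\},\quad \gamma=\frac M{s^p},\quad\theta=\gamma r^p .
\]
The assumptions give $\beta\ge B/4$, $s\le1/4$ and $2\theta\le M$.

Let $e_1$ be the first coordinate vector, and put $x_0=0$ and $x_0'=se_1$. Choose distinct points $x_1,\dots,x_N$ in the grid $\{\frac12+\frac i{2K}:0\le i<K\}^d$, and put $x_j'=x_j+re_1$ for $j\ge1$. Points of two different pairs with indices $j\ge1$ are at least $2r$ apart. Each of $x_0$ and $x_0'$ is at least $s$ away from every other point.

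Let $\Xcal$ be the product of these $2N+2$ points with $[0,1]$, and let $\varphi$ be the projection on the first factor. Both factors are features, and the feedback is constant. We specify the loss through $k=k_f$:
\[
k(x_0)=0,\qquad k(x_0')=M,\qquad k(x_j)=0,\qquad k(x_j')=2\theta\qquad(j\ge1).
\]
Take $\pi'$ from (T5). For a distribution $\pi$ on $N$ points, let $P_\pi$ give mass $1/4$ to each of $x_0$ and $x_0'$, mass $\pi_j/4$ to $x_j$, and mass $\pi_j'/4$ to $x_j'$. The second factor is uniform and independent. Then $R_\rho(f)=V_\rho(f)$ by Claim \ref{claim:dual}, and $\Ebb_{P_\pi}[w\ell_f]$ does not depend on $\pi$.

\emph{The value.} Put $\omega=\frac14\sum_j\min\{\pi_j,\pi_j'\}=\frac14-\frac18\|\pi-\pi'\|_1$. We show that
\begin{equation}\label{eq:value}
V_\rho(f)=\Ebb_{P_\pi}[w\ell_f]+\gamma\rho+\beta\theta\omega .
\end{equation}
For the lower bound, start from $t_0P_\pi$ and move mass $\beta\min\{\pi_j,\pi'_j\}/4$ from $x_j$ to $x_j'$ for each $j\ge1$. This costs $\beta\omega r^p\le\beta s^p/4=\rho$. Spend the remaining budget on moving mass from $x_0$ to $x_0'$. That mass is at most $\rho/s^p=\beta/4$, so the density stays in $[t_0-\beta,t_0+\beta]=[1,B]$ everywhere. The gain in \eqref{eq:primal} is
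\[
2\theta\beta\omega+\gamma(\rho-\beta\omega r^p)=\gamma\rho+\beta\theta\omega .
\]
For the upper bound, let $u=v$ equal $\theta$ at the lighter point of each pair $j\ge1$, with ties broken arbitrarily. Let it equal $k$ at all other points. Within such a pair, the values differ by $\theta=\gamma r^p$. Between two such pairs, they differ by at most $2\theta\le\gamma(2r)^p$. Differences involving $x_0$ or $x_0'$ are at most $M=\gamma s^p$. So $(u,v)$ is $\gamma$-admissible. By \eqref{eq:D}, $D=\beta|k-u|$, which has mean $\beta\theta\omega$. This proves \eqref{eq:value}.

\emph{The reduction.} By \eqref{eq:value}, $V_\rho(f)$ equals a known constant minus $(\beta\theta/8)\|\pi-\pi'\|_1$. Put $\tau=(\beta\theta/8)\sqrt{b_*/2}$, and suppose that $\Pr(\hat U-V_\rho(f)\ge\tau)<1/8$ under every $P_\pi$. Together with validity, this gives an estimator of $\|\pi-\pi'\|_1$ whose error is at most $\sqrt{b_*/2}$ with probability at least $3/4$. Its input can be simulated from $n$ draws of $\pi$.

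Take the median of $K_0$ independent copies and clip it to $[0,2]$. By Hoeffding's inequality, the mean squared error is at most $b_*/2+4e^{-K_0/8}$. By Chebyshev's inequality, a $\mathrm{Poisson}(n')$ sample contains the required $K_0n$ draws except with probability at most $4/n'$. This adds at most $16/n'$ to the mean squared error. For large absolute constants $K_0$ and $n_0$, the total is less than $b_*$, which contradicts (T5).

Hence $\Pr(\hat U-V_\rho(f)\ge\tau)\ge1/8$ for some $\pi$. Finally, $K\le2N^{1/d}$ and $s^{-p}\ge B/(16\rho)$, so
\[
\beta\theta=\beta M\min\{2^{-p},(6Ks)^{-p}\}\ge\frac{BM}4\min\Big\{\frac14,\ \frac{B\,N^{-p/d}}{2304\,\rho}\Big\}.
\]
Since $p/d\le2$ and $N$ is at most an absolute constant times $n\log n$, this gives the stated bound.
\end{proof}

\end{document}
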